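# Ranking Inferences based on Adaptively Scheduled Multiway Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uncertainty quantification for scores and ranks in the Luce choice model when each comparison is scheduled after earlier outcomes have been seen. The scores are fixed and bounded, and choice sets have bounded size. The scheduler may be unknown and need not stabilize. We require it to be *anonymous*: it treats items according to their records and not their names.

Suppose that at most $nd$ comparisons among $n$ items yield a graph with algebraic connectivity of order $d\to\infty$, and that the histogram of the scores is flat at the scale $d^{-1/2}$. We prove that the fixed-graph Wald intervals around a safeguarded maximum likelihood estimator cover a proportion $1-\alpha+o_P(1)$ of the items. The same holds for rank intervals when $d=o(n^2)$. These guarantees concern proportions of items, not a prespecified item.

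When all degrees are of order $d\gg\log^6n$, the flatness condition is also necessary. In that regime the two-step spectral estimator inherits the guarantee without sample splitting. For flat scores with nonvanishing variance, an anonymous scheduler can instead push the coverage of the vanilla spectral estimator arbitrarily close to zero. Finally, when the scores are quantiles of a density with finite Fisher information and $\log^2n\ll d\le n^{3/4}$, connectivity much larger than $\sqrt d$ suffices, and this order cannot be improved.

## 1 Introduction

Rankings of chess players, student essays, products and language models are computed from comparisons. The standard description of such data is Luce's model, in which item $i$ wins a choice set $A$ with probability $e^{\theta_i^*}/\sum_{j\in A}e^{\theta_j^*}$. It contains the Bradley–Terry–Luce (BTL) and Plackett–Luce (PL) models.

In these applications the comparisons are rarely planned in advance. Winners meet winners, uncertain items are sampled again, and weak products are withdrawn. Standard errors are nevertheless computed as if the comparison graph had been fixed. We determine when this practice gives the advertised coverage across the items.

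### 1.1 Related literature

For graphs chosen independently of the outcomes, asymptotic normality was established by Simons and Yao (1999), Gao et al. (2023) and Han and Xu (2023), among others; see the survey of Fang et al. (2026). Our starting point is Fan et al. (2026). They develop spectral inference by conditioning on a general multiway graph, and note that dependent choice sets have to be analyzed one mechanism at a time. Building on Maystre and Grossglauser (2015), they also propose a two-step spectral estimator, whose analysis without sample splitting they leave aside.

Less is known when the graph depends on the outcomes. Bramley (2015) and Hamilton and Tawn (2024) document inflated reliability and bias under adaptive scheduling. Yang and Ma (2026) prove entrywise error bounds that survive one round of outcome-dependent augmentation. Khosravi and Huo (2026) build anytime-valid rank sets from test supermartingales. These works do not give the limiting distribution of the errors.

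For general adaptive experiments, Gaussian limits usually come from stability of the design (Lai and Wei, 1982; Shen et al., 2026) or from modified estimators (Deshpande et al., 2018; Hadad et al., 2021). Without restrictions, the error in one coordinate of a linear model can be inflated by the square root of the dimension (Khamaru et al., 2021; Lin et al., 2023).

Two older ideas underlie our approach. The first is that a posterior does not depend on the sampling rule. Woodroofe (1989) used this to obtain coverage averaged over a smooth prior in fixed dimension; see Manikantan and Bhattacharjee (2026) for high-dimensional Gaussian bandits with a prior. The second is that, in a symmetric problem, the empirical distribution of fixed parameters acts as a prior (Robbins, 1951; Hannan and Robbins, 1955; Han and Niles-Weed, 2024). That theory treats observations which are independent given the parameters. Coverage averaged across units is also the criterion of Armstrong et al. (2022).

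### 1.2 Motivations and Contributions

#### 1.2.1 Adaptive comparison graphs

**Example 1.1.** A platform updates its ratings after every comparison. It groups items with similar ratings, gives extra comparisons to items near a cutoff, and stops when the leaderboard looks settled. Ties are broken at random. The analyst receives the list of comparisons but not the algorithm.

Conditioning on the graph changes the law of the outcomes in this example. However, the platform is anonymous, since renaming the items only renames its output. We show that this symmetry can replace stability of the design. No propensities are needed, and the scores are not assumed to be random.

#### 1.2.2 The spectral estimator and the MLE

On a fixed graph, the weights of the spectral method govern its efficiency. Under adaptive scheduling they also govern its validity. The vanilla estimator carries extra noise that the scheduler can observe, by comparing it with the maximum likelihood estimator (MLE), and then exploit. The second step removes that noise (Theorems 4.4 and 4.5).

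#### 1.2.3 Ranking inferences

We obtain score and rank intervals whose proportion of correct statements tends to exactly $1-\alpha$. This remains true within a group of proportional size selected from the data, such as the top quarter of the leaderboard (Theorem 4.2). The results need a well-connected graph and scores that do not cluster at the scale of a standard error. Section 4.3 shows in what sense these requirements are sharp.

#### 1.2.4 Theoretical contributions

The main result is a finite-sample coupling of the whole error vector with a Gaussian vector (Theorem 4.1). It involves the design only through the number of comparisons and the algebraic connectivity. The proof shows that a random renaming of fixed scores differs from a smooth product prior by little entropy per item, even after arbitrary adaptive sampling. A transportation inequality converts this entropy into Euclidean distance.

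### 1.3 Roadmap and notations

Section 2 gives the model and estimators, Section 3 the intervals, and Section 4 the theory. Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $H^+$ for the pseudoinverse, $\mathbf e_i$ for a basis vector, and $\bar x$ for the average entry of $x$. The symbols $\Phi$, $W_p$ and $\mathrm{KL}$ denote the standard normal distribution function, Wasserstein distance and relative entropy. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed quantities in the assumptions in force. We write $a\ll b$ for $a=o(b)$.

## 2 Adaptive Comparison Model and Spectral Ranking

### 2.1 Discrete choice model and schedulers

At step $l$, a *scheduler* either stops or draws a set $A_l\subset[n]$ with $|A_l|\ge2$, using a probability kernel that depends on the earlier sets and winners. Under scores $\theta$, the winner $c_l$ is then drawn from
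$$p_{l,i}(\theta)=1(i\in A_l)\,e^{\theta_i}\Big/\sum_{j\in A_l}e^{\theta_j}.$$
The transcript is $T=(A_l,c_l)_{l\le N}$. Its probability $P_\theta(T)$ is a factor free of $\theta$ times $e^{\ell(\theta)}$, where $\ell(\theta)=\sum_l\log p_{l,c_l}(\theta)$. Define
$$L_l=\sum_{\{i,j\}\subset A_l}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad L=\sum_lL_l,\qquad n^\dagger=\max_i\sum_l1(i\in A_l).$$
The algebraic connectivity $\lambda_2(L)$ is the second smallest eigenvalue of $L$.

To allow seedings or different roles, fix a partition of the items into classes of sizes $n_1,\dots,n_G$. Let $\Gamma$ be the group of permutations preserving every class. The basic case is $G=1$. For $\pi\in\Gamma$, define $\theta^\pi$ by $\theta^\pi_{\pi(i)}=\theta_i^*$, and let $\pi T$ be the transcript with each $i$ renamed $\pi(i)$.

**Definition 2.1.** A scheduler, or a rule selecting a set of items from $T$, is *anonymous* if its kernels commute with renaming by every $\pi\in\Gamma$.

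For an anonymous scheduler,
$$T\sim P_{\theta^*}\quad\Longrightarrow\quad\pi T\sim P_{\theta^\pi}.\tag{2.1}$$

**Remark 2.1.** Swiss pairing, Elo matchmaking and uncertainty sampling are anonymous when they start from equal ratings within classes and break ties at random. PL rankings are also covered: the scheduler removes the last winner and presents the remaining set.

### 2.2 Spectral and likelihood estimators

Given weights $f_l>0$, consider the Markov chain whose rate from $i$ to $j\ne i$ is $\sum_l1(i\in A_l,c_l=j)/f_l$. The spectral estimator is the centered logarithm of its stationary distribution. Following Fan et al. (2026), the *vanilla* estimator $\tilde\theta^{(1)}$ uses $f_l=|A_l|$. The *two-step* estimator $\tilde\theta^{(2)}$ uses $f_l=\sum_{i\in A_l}\exp(\tilde\theta_i^{(1)})$ on the same data.

On very sparse graphs the MLE may not exist, so we add a safeguard. Let $\kappa$ bound $\|\theta^*\|_\infty$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\min\{1,(|t|-2\kappa-2)_+\}$. On a connected graph, set
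$$\bar\ell(x)=\ell(x)-\sum_l\sum_{\{i,j\}\subset A_l}\chi(x_i-x_j),\qquad\hat\theta=\arg\max_{\mathbf 1^\top x=0}\bar\ell(x).$$
This estimator equals the ordinary MLE whenever the latter exists and has range at most $2\kappa+2$.

## 3 Ranking Inference Methodology

### 3.1 Uncertainty quantification for scores

Put $\hat H=-\nabla^2\bar\ell(\hat\theta)$, $\hat\sigma_i^2=(\hat H^+)_{ii}$ and $z=\Phi^{-1}(1-\alpha/2)$. We use the fixed-graph intervals $\hat\theta_i\pm z\hat\sigma_i$ without adjustment. For a set $\mathcal S$ selected from the transcript, their calibration at the true scores $\theta$ is measured by
$$D=\sup_t\bigg|\frac1n\sum_{i\in\mathcal S}\Big\{1\Big(\frac{\hat\theta_i-\theta_i}{\hat\sigma_i}\le t\Big)-\Phi(t)\Big\}\bigg|.$$
The proportion of $\mathcal S$ that is covered differs from $1-\alpha$ by at most $2nD/|\mathcal S|$.

### 3.2 Confidence intervals for ranks

Let $r_i$ be the rank of item $i$ from the top, with ties broken in any fixed way. Define
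$$\hat r(t)=\frac12+\sum_{j=1}^n\Phi\Big(\frac{\hat\theta_j-t}{\hat\sigma_j}\Big),\qquad\mathcal R_i=\big[\hat r(\hat\theta_i+z\hat\sigma_i),\ \hat r(\hat\theta_i-z\hat\sigma_i)\big].$$
The two-step versions of these intervals replace $\hat\theta$ by $\tilde\theta^{(2)}$ everywhere, including in $\hat H$.

## 4 Theoretical Justifications

**Assumption 4.1.** We have $n\ge3$, $\mathbf 1^\top\theta^*=0$, $\|\theta^*\|_\infty\le\kappa$ and $|A_l|\le M$, where $\kappa$ and $M$ are fixed.

### 4.1 Gaussian approximation under adaptive scheduling

In this subsection the scheduler always stops within $nd$ comparisons, where $d\ge1$. Fix $\lambda>0$ and let $\mathcal E=\{\lambda_2(L)\ge\lambda\}$. Degrees may be arbitrarily unbalanced.

We measure the roughness of a density $h$ at the scale $a^{-1/2}$ by
$$\rho(h,a)=\log\int\sup_x\big\{h(x)e^{-a(x-y)^2}\big\}\,dy\ \ge0.$$
Let $h_{g,\delta}$ be the histogram density of the scores in class $g$, with bins $[b\delta,(b+1)\delta)$, $b\in\mathbb Z$. Let $B_\delta$ count the occupied class–bin cells. With $c_0=c_0(\kappa,M)$ from Lemma A.1, define
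$$\Delta=\frac d\lambda\inf_{0<\delta\le1}\bigg\{\frac1\lambda+d\delta^2+\frac{B_\delta}n\log\frac{en}{B_\delta}+\sum_g\frac{n_g}n\,\rho\Big(h_{g,\delta},\frac{c_0\lambda}4\Big)\bigg\}.$$

**Theorem 4.1.** Under Assumption 4.1, take any scheduler. Let $\Pi$ be a random element of $\Gamma$ whose law has relative entropy at most $k$ with respect to the uniform law, and draw $T\sim P_{\theta^\Pi}$. On an extended probability space there is a vector $\xi$, with conditional law $N(0,\hat H^+)$ given each $T\in\mathcal E$, such that
$$\frac dn\,\mathbb E\big[\|\hat\theta-\theta^\Pi-\xi\|^2\,1_{\mathcal E}\big]\le C\Big(\Delta+\frac{dk}{n\lambda}\Big).$$

For an anonymous scheduler, (2.1) shows that $\Pi$ is only a renaming. The theorem therefore has consequences at the fixed vector $\theta^*$.

**Theorem 4.2.** Suppose Assumption 4.1 holds.

(i) If the scheduler and the selection rule are anonymous, then $\mathbb E_{\theta^*}[D1_{\mathcal E}]\le C\Delta^{1/6}$.

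(ii) For any scheduler, any selection rule and any $\varepsilon>0$, the fraction of $\pi\in\Gamma$ with $\mathbb E_{\theta^\pi}[D1_{\mathcal E}]>\varepsilon$ is at most $\exp\{-(c\varepsilon^6-\Delta)n\lambda/d\}$.

(iii) In the setting of (i), suppose that $\Delta\to0$, $P_{\theta^*}(\mathcal E)\to1$, $d^{3/2}\ll n\lambda$ and $|\mathcal S|\gtrsim n$. Then $|\mathcal S|^{-1}\sum_{i\in\mathcal S}1(r_i\in\mathcal R_i)\to1-\alpha$ in $P_{\theta^*}$-probability.

When $\Delta\to0$ and $\lambda\asymp d$, part (ii) says that even a scheduler that uses names can spoil the intervals for only an exponentially small fraction of the assignments of scores to names.

From now on $G=1$. Let $m_b$ be the number of scores in $[b\delta,(b+1)\delta)$, and put $\omega(\delta)=n^{-1}\sum_b|m_{b+1}-m_b|$.

**Definition 4.1.** The scores are *flat at the scale $d^{-1/2}$* if $\omega(\varepsilon/\sqrt d)\to0$ for every fixed $\varepsilon>0$.

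The definition is unchanged when $d$ is multiplied by a constant. Equally spaced scores on a fixed interval satisfy $\omega(\delta)\lesssim\delta+1/(n\delta)$, so they are flat when $1\ll d\ll n^2$. Scores with a positive fraction tied at one value are never flat.

**Proposition 4.3.** Under Assumption 4.1, $\Delta\to0$ in each of the following cases.

(a) $\lambda\asymp d\to\infty$, and the scores are flat at the scale $d^{-1/2}$.

(b) The empirical distribution function of the scores is uniformly within $\varepsilon_n$ of that of a fixed density $g$ with finite Fisher information, meaning $\sqrt g\in H^1(\mathbb R)$. Moreover $\log n/n\le\varepsilon_n\le1$, $\sqrt d\ll\lambda\lesssim d$ and $d^4\varepsilon_n^2\ll\lambda^3$.

In (a), the number of comparisons per item may diverge arbitrarily slowly. In (b), the quantiles of $g$ allow $\varepsilon_n=\log n/n$. The last condition then follows from $\lambda\gg\sqrt d$ whenever $d\le n^{3/4}$.

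### 4.2 Validity of the two-step spectral estimator

**Assumption 4.2.** We have $d\gg\log^6n$ and $N\lesssim nd$. With probability tending to one, $n^\dagger\lesssim d\lesssim\lambda_2(L)$.

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, take any scheduler. With probability tending to one, both spectral estimators exist and $\hat\theta$ is the ordinary MLE. Furthermore,
$$\|\tilde\theta^{(2)}-\hat\theta\|^2=o_P(n/d),$$
and the ratios of their standard errors tend to one uniformly over the items.

Suppose also that the scores are flat, the scheduler and selection rule are anonymous, and $|\mathcal S|\gtrsim n$. Then the two-step score intervals cover a proportion $1-\alpha+o_P(1)$ of $\mathcal S$. So do the two-step rank intervals if $d\ll n^2$.

### 4.3 Necessity of the conditions

Flatness, the second spectral step and anonymity are each needed. Multiplying the standard errors by a fixed constant does not substitute for any of them.

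**Theorem 4.5.** Suppose Assumption 4.1 holds and $d\gg\log^6n$. Fix any $z,\varepsilon>0$. In each case below there is a two-stage scheduler of pairwise comparisons satisfying Assumption 4.2, with constants that may depend on $z$, $\varepsilon$ and the score sequence, such that
$$\liminf_{n\to\infty}\ \mathbb E_{\theta^*}\,\frac1n\sum_i1\big(|\check\theta_i-\theta_i^*|\le z\hat\sigma_i\big)\le\varepsilon.$$

(a) The scores are not flat, the scheduler is anonymous, and $\check\theta$ is $\hat\theta$ or $\tilde\theta^{(2)}$.

(b) The scores are flat with $\|\theta^*\|^2\gtrsim n$, the scheduler is anonymous, and $\check\theta=\tilde\theta^{(1)}$.

(c) The scores are arbitrary, the scheduler need not be anonymous, and $\check\theta$ is $\hat\theta$ or $\tilde\theta^{(2)}$.

The fixed-graph standard error of Fan et al. (2026) is of the order of the inverse square root of the item's degree, hence at most $C\hat\sigma_i$. Case (b) therefore applies to their vanilla score intervals. Combining case (a) with the preceding results gives a characterization.

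**Corollary 4.6.** Suppose Assumption 4.1 holds and $d\gg\log^6n$. For either $\hat\theta$ or $\tilde\theta^{(2)}$, the proportion of score intervals that cover tends to $1-\alpha$ in probability under every anonymous scheduler satisfying Assumption 4.2 **if and only if** the scores are flat at the scale $d^{-1/2}$.

The connectivity condition in Proposition 4.3(b) is sharp as well. The counterexample is a placement round followed by play in two divisions.

**Theorem 4.7.** Let $g$ be a symmetric density with finite Fisher information, supported on $[-\kappa,\kappa]$ and positive in its interior. Let $\theta_i^*$ be its $(i-\frac12)/n$ quantile. If $\log n\ll\lambda\ll\min(\sqrt d,n)$, there is an anonymous scheduler with $N\le nd$ and $P(\mathcal E)\to1$ under which the proportion of intervals $\hat\theta_i\pm z\hat\sigma_i$ that cover tends to zero in probability.

## 5 Conclusion and Discussion

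A large population of well-spread scores protects likelihood inference against an anonymous scheduler, provided the graph is sufficiently connected. Such a scheduler cannot tell a lucky item from a slightly better one. It can detect luck when the scores cluster, or when the estimator carries avoidable noise, and the intervals can then fail for almost every item.

Our guarantees concern proportions of items. We do not claim coverage for a prespecified item or simultaneous coverage of all items. Two further questions remain: how to correct the bias when $\lambda\lesssim\sqrt d$, and whether the two-step estimator matches the MLE beyond Assumption 4.2.

## A Proof of the Gaussian Coupling (Theorem 4.1)

Write $|u|_l^2=u^\top L_lu$. Let $H_l(x)$ be the negative Hessian of the $l$-th term of $\bar\ell$.

**Lemma A.1.** There is $c_0=c_0(\kappa,M)\in(0,1]$ such that, for all $x,u,v,w$,
$$c_0L_l\preceq H_l(x)\preceq2L_l,\qquad|v^\top\{H_l(x+u)-H_l(x)\}w|\le C|u|_l|v|_l|w|_l.$$

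*Proof.* The matrix $H_l(x)$ is the Laplacian on $A_l$ with weights $p_{l,i}(x)p_{l,j}(x)+\chi''(x_i-x_j)\le2$. If the range of $x$ on $A_l$ is at most $4\kappa+6$, all weights are bounded below. Otherwise every item is at distance at least $2\kappa+3$ from the largest or the smallest coordinate, so the edges of weight at least one connect $A_l$. This proves the first claim.

For the second, $\chi''$ is Lipschitz. The third derivative of log-sum-exp is a joint third central moment, so it is bounded by the product of the three ranges. ∎

We use the following inequalities of Bakry and Émery (1985) and Otto and Villani (2000). If $\nu\propto e^{-V}$ on a Euclidean space, with $V\in C^2$ and $\nabla^2V\succeq mI$, then
$$W_2^2(\mu,\nu)\le\frac2m\mathrm{KL}(\mu\|\nu)\le\frac1{m^2}\int\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2d\mu.\tag{A.1}$$

Fix $\delta\in(0,1]$ and put $a=c_0\lambda/4$. We may assume $\lambda\lesssim d$, because $\operatorname{tr}L\le M^2nd$ and $\mathcal E$ is otherwise empty.

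**Step 1: smoothing the permutation.** Given $\Pi$, draw $X_i$ uniformly from the bin containing $\theta_i^\Pi$, independently over $i$ and independently of $T$. Then $\|X-\theta^\Pi\|_\infty\le\delta$. In particular $|\bar X|\le\delta$ and $\bar\ell(X)=\ell(X)$.

Let $h(x)$ be the product over $i$ of the histogram density of the class of $i$, evaluated at $x_i$. Let $m_{gb}$ be the cell counts. If $\Pi$ is uniform, the density of $X$ equals $e^\tau h$ on its support, where
$$\tau=\sum_g\log\frac{n_g^{n_g}\prod_bm_{gb}!}{n_g!\prod_bm_{gb}^{m_{gb}}}\le\sum_{m_{gb}\ge1}\Big(1+\frac12\log m_{gb}\Big)\le B_\delta\log\frac{en}{B_\delta}.$$
Here we used $(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$ and Jensen's inequality. Define
$$h^\sharp(y)=\sup_xh(x)e^{-a\|x-y\|^2},\qquad\varrho=\sum_gn_g\rho(h_{g,\delta},a),\qquad q=e^{-\varrho}h^\sharp.$$
The supremum factorizes over coordinates, so $q$ is a positive probability density. For the given law of $\Pi$, data processing yields
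$$\mathrm{KL}(\operatorname{law}(X)\|q)\le k+\tau+\mathbb E\log(h/q)(X).$$

**Step 2: the entropy of adaptive sampling.** Consider a reference experiment in which $X\sim q$ and $T\sim P_X$. Its posterior is $Q_T\propto qe^\ell$.

Suppose $\|x-\theta\|_\infty\le\delta$. Hoeffding's lemma gives $\mathrm{KL}(p_l(\theta)\|p_l(x))\le\delta^2/2$. The scheduler uses the same kernels under both parameters, so the chain rule gives $\mathrm{KL}(P_\theta\|P_x)\le nd\delta^2/2$. In the actual experiment, the law of $T$ given $X=x$ is a mixture of such $P_\theta$. It obeys the same bound by convexity.

Let $\mu_T$ be the actual law of $X$ given $T$. Apply the chain rule to the two joint laws of $(X,T)$ in both orders, and drop the relative entropy of the marginals of $T$. Since $\log(h^\sharp/q)=\varrho$, we obtain
$$\mathbb EK_T\le k+\tau+\varrho+\frac{nd\delta^2}2,\qquad K_T:=\mathrm{KL}(\mu_T\|Q_T)+\int\log\frac{h^\sharp}h\,d\mu_T\ge0.\tag{A.2}$$

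**Step 3: removing the prior.** Fix $T\in\mathcal E$ and let
$$\nu_T(x)=Z_T^{-1}\exp\{\bar\ell(x)-\lambda n\bar x^2/2\}$$
be a probability density on $\mathbb R^n$. By Lemma A.1, its potential has Hessian at least $c_0\lambda I$. Since $\ell\ge\bar\ell$, Jensen's inequality gives
$$\int qe^\ell\ge Z_T\int q\,d\nu_T\ge Z_T\exp\int\log q\,d\nu_T.$$
Hence, on the support of $\mu_T$,
$$\log\frac{Q_T(x)}{\nu_T(x)}\le\log h^\sharp(x)-\int\log h^\sharp\,d\nu_T+\frac{\lambda n\delta^2}2.$$

By definition, $\log h^\sharp(y)\ge\log h(x)-a\|x-y\|^2$. Integrate this under an optimal coupling of $x\sim\mu_T$ and $y\sim\nu_T$. Together with the previous display, it gives
$$\mathrm{KL}(\mu_T\|\nu_T)\le K_T+aW_2^2(\mu_T,\nu_T)+\lambda n\delta^2/2.$$
By (A.1), the left side is at least $2aW_2^2(\mu_T,\nu_T)$, and this distance is finite. Therefore (A.2) implies
$$\mathbb E\big[W_2^2(\mu_T,\nu_T)1_{\mathcal E}\big]\lesssim(k+\tau+\varrho+nd\delta^2)/\lambda.\tag{A.3}$$

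**Step 4: Gaussian approximation.** The projection of $\nu_T$ onto $\mathbf 1^\perp$ is $\nu_T^\circ\propto e^{\bar\ell}$. Let $\zeta\sim N(0,\hat H^+)$ and $R=\nabla\bar\ell(\hat\theta+\zeta)+\hat H\zeta$. Since $\nabla\bar\ell(\hat\theta)=0$, Lemma A.1 gives $|v^\top R|\lesssim\sum_l|v|_l|\zeta|_l^2$ for every $v$. By Cauchy–Schwarz, $R^\top L^+R\lesssim\sum_l|\zeta|_l^4$. Moreover,
$$\sum_l\mathbb E_\zeta|\zeta|_l^4\le3\sum_l\{\operatorname{tr}(L_l\hat H^+)\}^2\lesssim\frac1\lambda\operatorname{tr}(L\hat H^+)\lesssim\frac n\lambda.$$
Apply (A.1) on $\mathbf 1^\perp$ with the inner product $u^\top Lv$ and $m=c_0$. Then use $\|u\|^2\le u^\top Lu/\lambda$ to return to the usual norm:
$$W_2^2\big(N(\hat\theta,\hat H^+),\nu_T^\circ\big)\lesssim n/\lambda^2.\tag{A.4}$$

Projection does not increase $W_2$, and $\|X-\bar X\mathbf 1-\theta^\Pi\|^2\le n\delta^2\lesssim nd\delta^2/\lambda$. Combining (A.3) and (A.4) and optimizing over $\delta$ gives
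$$\frac dn\,\mathbb E\Big[W_2^2\big(\operatorname{law}(\theta^\Pi\mid T),N(\hat\theta,\hat H^+)\big)1_{\mathcal E}\Big]\lesssim\Delta+\frac{dk}{n\lambda}.$$
There are finitely many transcripts. For each one, take an optimal coupling $(\theta^\Pi,Y)$ and set $\xi=\hat\theta-Y$. ∎

The envelope $h^\sharp$ is the infimum-convolution device of Bobkov and Götze (1999). Controlling a Laplace approximation through a Fisher distance, as in Step 4, appears in Huggins et al. (2018).

## B Proofs for Ranking Inference (Section 4.1)

### B.1 Proof of Theorem 4.2

Work in the setting of Theorem 4.1, on $\mathcal E$, and write $\Delta_k=\Delta+dk/(n\lambda)$. Any independent randomization in the selection rule is conditioned upon. Cauchy–Schwarz gives $(1-1/n)^2\le\hat H_{ii}(\hat H^+)_{ii}$, so
$$\sum_i\hat\sigma_i^{-2}\le4\operatorname{tr}\hat H\lesssim nd.\tag{B.1}$$

Let $\varphi$ be 1-Lipschitz and $Z\sim N(0,1)$. By (B.1), the function
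$$F(x)=\frac1n\sum_{i\in\mathcal S}\{\varphi(x_i/\hat\sigma_i)-\mathbb E\varphi(Z)\}$$
has Lipschitz constant $O(\sqrt{d/n})$. Given $T$, the variable $F(\xi)$ has mean zero. The Gaussian Poincaré inequality bounds its variance by $Cd/(n\lambda)\le C\Delta$. Theorem 4.1 therefore gives $\mathbb E[|F(\hat\theta-\theta^\Pi)|1_{\mathcal E}]\lesssim\Delta_k^{1/2}$.

Restricting the supremum in $D$ to the points $\Phi^{-1}(j/J)$ loses at most $1/J$. Sandwich each resulting indicator between two $J$-Lipschitz ramps, whose Gaussian means differ from that of the indicator by at most $1/J$. Then $\mathbb E[D1_{\mathcal E}]\lesssim J^{-1}+J^2\Delta_k^{1/2}$. Since $D\le1$, optimizing over $J$ gives
$$\mathbb E[D1_{\mathcal E}]\le C\Delta_k^{1/6}.\tag{B.2}$$

For (i), take $\Pi$ uniform. By (2.1), $\mathbb E_{\theta^\pi}[D1_{\mathcal E}]$ does not depend on $\pi$.

For (ii), take $\Pi$ uniform on the exceptional set, if it is nonempty. If that set has relative size $e^{-k}$, then (B.2) gives $c\varepsilon^6\le\Delta+dk/(n\lambda)$, which is the claim.

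For (iii), again take $\Pi$ uniform and rename the ranks with the items. Let $F^*$ be the empirical law of the scores, $F_\xi$ that of the entries of $\hat\theta-\xi$, and
$$\hat F=\mathbb E[F_\xi\mid T]=n^{-1}\sum_jN(\hat\theta_j,\hat\sigma_j^2).$$
Theorem 4.1 shows that $W_1(F^*,F_\xi)=o_P(d^{-1/2})$ and that $\hat F$ has second moment $O_P(1)$.

Convolve $F_\xi$ and $\hat F$ with the uniform law on $[0,w]$, where $w\le1$. This changes their $W_1$ distance by at most $w$. By the Poincaré inequality, the smoothed distribution function of $F_\xi$ at $t$ has conditional variance at most $C\hat F([t-w,t])/(n\lambda w^2)$. Integrate its standard deviation over $t$, using Cauchy–Schwarz with weight $1+t^2$. For $w=(n\lambda)^{-1/3}$ this gives
$$W_1(F_\xi,\hat F)=O_P\big(w+(n\lambda w)^{-1/2}\big)=o_P(d^{-1/2}).$$

Put $t_i=\hat r^{-1}(r_i)$. The quantile function of $F^*$ equals $\theta_i^\Pi$ on a cell of length $1/n$, and $t_i$ is the quantile of $\hat F$ at the midpoint of that cell. By monotonicity, the two quantile functions differ by at least $|t_i-\theta_i^\Pi|$ on half of the cell. Thus
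$$n^{-1}\sum_i|t_i-\theta_i^\Pi|\le2W_1(F^*,\hat F)=o_P(d^{-1/2}).$$
By (B.1), at most $Cs^2n$ items have $\hat\sigma_i<s/\sqrt d$, for any $s>0$. Hence, for each $\varepsilon>0$, all but $o_P(n)$ items satisfy $|t_i-\theta_i^\Pi|\le\varepsilon\hat\sigma_i$. Finally, $r_i\in\mathcal R_i$ exactly when $|\hat\theta_i-t_i|\le z\hat\sigma_i$. The claim follows from $D=o_P(1)$ and (2.1). ∎

### B.2 Proof of Proposition 4.3

Write $h$ for the histogram density and $a=c_0\lambda/4$.

(a) For all $x,y$,
$$h(x)e^{-a(x-y)^2}\le h(y)+\int e^{-a(s-y)^2}\,|dh|(s).$$
The measure $|dh|$ has mass $\omega(\delta)/\delta$, so $\rho(h,a)\le\sqrt{\pi/a}\,\omega(\delta)/\delta$. This tends to zero for $\delta=\varepsilon/\sqrt d$.

Next split each bin into $J$ equal parts. An occupied bin either has all its parts occupied or has two adjacent parts with different counts. Hence $B_\delta/n\le1/J+\omega(\delta/J)$, and letting $J$ grow shows $B_\delta/n\to0$. Thus $\limsup\Delta\lesssim\varepsilon^2$ for every $\varepsilon>0$.

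(b) Let $m$ be the uncentered Hardy–Littlewood maximal function of $|(\sqrt g)'|$, so that $m\in L^2$. In an occupied bin, $h(x)\le g(x')+2\varepsilon_n/\delta$ for some $x'$ with $|x'-x|\le\delta$. Put $t=|x-y|$ and $U=\sqrt{g(y)}+\delta m(y)$. Then
$$g(x')\le\{U+tm(y)\}^2\le\{U^2+m(y)^2/a\}(1+at^2).$$
Now use $(1+at^2)e^{-at^2}\le1$ and integrate over $y$. The occupied bins lie in $[-\kappa-1,\kappa+1]$, so $\rho(h,a)\lesssim\delta+1/\lambda+\varepsilon_n/\delta$.

Also $B_\delta\lesssim1/\delta$, so the cell term is $O(\varepsilon_n/\delta)$, and $\delta\le d\delta^2+1/d$. Taking $\delta=(\varepsilon_n/d)^{1/3}$ yields
$$\Delta\lesssim d/\lambda^2+(d^4\varepsilon_n^2/\lambda^3)^{1/3}\to0.\qquad∎$$

## C Proofs for the Spectral Estimators (Section 4.2)

**Lemma C.1.** Let $\Omega$ have nonpositive off-diagonal entries and satisfy $\mathbf 1^\top\Omega=0$. Suppose that $u^\top\Omega u\ge\mu\|u\|^2$ on $\mathbf 1^\perp$ and $\|\Omega\mathbf 1\|_\infty\le\mu/\log n$, for some $\mu>0$. Then $\Omega$ is invertible on $\mathbf 1^\perp$, and for $s\perp\mathbf 1$,
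$$\|\Omega^{-1}s\|\le\|s\|/\mu,\qquad\|\Omega^{-1}s\|_\infty\le C\|s\|_\infty\log n/\mu.$$

*Proof.* The space $\mathbf 1^\perp$ is invariant and $\|e^{-t\Omega}s\|\le e^{-\mu t}\|s\|$. Hence $\Omega^{-1}s=\int_0^\infty e^{-t\Omega}s\,dt$. The matrix $e^{-t\Omega}$ has nonnegative entries and row sums at most $e^{t\|\Omega\mathbf 1\|_\infty}$. Bound the sup norm of the integrand by $e\|s\|_\infty$ for $t\le\log n/\mu$, and by $\sqrt n\,e^{-\mu t}\|s\|_\infty$ afterwards. ∎

Write $p_l=p_l(\theta^*)$ and $\epsilon_l=\mathbf e_{c_l}-p_l$. For weights $a=(a_l)$, define
$$S_a=\sum_la_l\epsilon_l,\qquad H_a=\sum_la_lH_l(\theta^*),\qquad R_a=\sum_la_l\epsilon_lp_l^\top,\qquad\Omega_a=H_a-R_a.$$
We omit the subscript when $a\equiv1$. The *vanilla weights* are $a_l=|A_l|^{-1}\sum_{i\in A_l}e^{\theta_i^*}$.

**Lemma C.2.** Under Assumptions 4.1 and 4.2, the three estimators exist with probability tending to one and are within $o_P(1)$ of $\theta^*$ in sup norm. Up to remainders of Euclidean norm $o_P(\sqrt{n/d})$, the errors of $\hat\theta$ and $\tilde\theta^{(2)}$ equal $H^+S$, and the error of $\tilde\theta^{(1)}$ equals $H_a^+S_a$ with the vanilla weights.

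*Proof.* Put $\eta=\log^{3/2}n/\sqrt d$. Then $\eta\log n\to0$ and $\sqrt n\,\eta^2=o(\sqrt{n/d})$.

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). For an $n\times n$ martingale with increments of norm at most $b$, the probability that its norm reaches $t$ while both predictable quadratic variations have norm at most $v$ is at most $2n\exp\{-t^2/(2v+2bt/3)\}$.

For unit or vanilla weights, $R_a$ is a martingale whose increments are bounded and supported on $A_l\times A_l$. Its variations therefore have norm $O(n^\dagger)$. The scalar version applies to each coordinate of $S_a$. With probability tending to one,
$$\|S_a\|_\infty+\|R_a\|\lesssim\sqrt{d\log n}.$$
We work on this event and on that of Assumption 4.2.

*The MLE.* We have $S=\bar H(\hat\theta-\theta^*)$, where $\bar H$ averages $\sum_lH_l$ along the segment from $\theta^*$ to $\hat\theta$. This is a Laplacian with $\bar H\succeq c_0L$, so Lemma C.1 gives $\|\hat\theta-\theta^*\|_\infty\lesssim\eta$. Lemma A.1 then gives $\|\bar H-H\|\lesssim d\eta$. Thus $\|\hat\theta-\theta^*-H^+S\|\lesssim\sqrt n\,\eta^2$.

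*The vanilla estimator.* For general weights $f_l$, put $a_l=f_l^{-1}\sum_{i\in A_l}e^{\theta_i^*}$. The vector $(e^{\theta_i^*}v_i)_i$ is stationary exactly when
$$\Omega_av=\sum_la_l\{\operatorname{diag}(p_l)-\mathbf e_{c_l}p_l^\top\}v=0.$$
Also $\Omega_a\mathbf 1=-S_a$. For the vanilla weights, Lemma C.1 applies with $\mu\asymp d$. The kernel is therefore spanned by $\mathbf 1+u^{(1)}$, where $u^{(1)}=\Omega_a^{-1}S_a$ and $\|u^{(1)}\|_\infty\lesssim\eta$. This vector is positive, so the estimator exists.

Since $H_au^{(1)}=S_a+R_au^{(1)}$, we have $\|u^{(1)}-H_a^+S_a\|\lesssim\sqrt n\,\eta^2$. Taking logarithms and centering adds an error of the same order.

*The two-step estimator.* Up to a common factor, its weights are
$$a_l=(1+p_l^\top u^{(1)})^{-1}=1-p_l^\top u^{(1)}+O(\eta^2).$$
Consequently $\|\Omega_a-H\|\lesssim d\eta$ and $\|S_a\|_\infty\lesssim d\eta$, while
$$\|S_a-S\|\le\|Ru^{(1)}\|+Cd\sqrt n\,\eta^2\lesssim d\sqrt n\,\eta^2.$$
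Lemma C.1 applies again. The vector $u^{(2)}=\Omega_a^{-1}S_a$ satisfies $\|u^{(2)}\|_\infty\lesssim\eta\log n$ and $\|u^{(2)}\|\lesssim\sqrt{n\log n/d}$. It follows that $\|Hu^{(2)}-S\|\lesssim d\sqrt n\,\eta^2$. Taking logarithms and centering costs $O(\|u^{(2)}\|_\infty\|u^{(2)}\|)=O(\sqrt n\,\eta^2)$. ∎

**Proof of Theorem 4.4.** By Lemma C.2, the safeguard is inactive at $\hat\theta$ with probability tending to one, and $\hat\theta$ is then the MLE. The lemma also gives the bound on $\|\tilde\theta^{(2)}-\hat\theta\|$. By sup-norm consistency, the edge weights of the two Hessians have ratios tending uniformly to one. The same then holds for the standard errors.

By (B.1), the two sets of studentized errors differ by $o_P(1)$ outside $o_P(n)$ items. Since $\hat\sigma_i\lesssim d^{-1/2}$, the two versions of $\hat F$ are within $o_P(d^{-1/2})$ in $W_1$. Proposition 4.3(a) and the argument in Appendix B.1 now give the coverage statements. ∎

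## D Proofs for Necessity (Section 4.3)

### D.1 Three facts on two-stage designs

All comparisons here are pairwise, and the pairs of a stage are chosen before any of its outcomes. For unit or vanilla weights, let $L^{(s)},H^{(s)},S^{(s)}$ be the contributions of stage $s$ to $L,H_a,S_a$.

First, given its pairs and the past, $S^{(s)}$ is centered with covariance at most $CL^{(s)}$. Both $u=H_a^+S_a$ and, for unit weights, $u=\hat\theta-\theta^*$ satisfy $u^\top Lu\lesssim u^\top S_a$. Cauchy–Schwarz gives
$$u^\top Lu\lesssim Q:=\sum_{s=1}^2S^{(s)\top}(L^{(s)})^+S^{(s)},\qquad\mathbb EQ\lesssim n.\tag{D.1}$$

Second, suppose $|U|\ge n/3$ and the comparisons inside $U$ have algebraic connectivity at least $\lambda'$. We have $\hat\sigma_i^2=\max_x(x_i-\bar x)^2/x^\top\hat Hx$. Splitting $x_i-\bar x$ at the average of $x$ over $U$ gives
$$\hat\sigma_i^2\lesssim1/\lambda'+1/\{n\lambda_2(L)\},\qquad i\in U.\tag{D.2}$$

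Third, draw $\lceil nm\rceil$ independent uniform pairs from such a set $U$, with $m\gg\log n$. The matrix Freedman inequality puts their weighted Laplacian within $o_P(m)$ of its mean. Its connectivity on $U$ and its maximum degree are therefore of order $m$.

The constants in these three facts depend only on $\kappa$ and $M$.

### D.2 Proof of Theorem 4.5

Stage 1 consists of $\lceil nd_1\rceil$ independent uniform pairs, where $d_1=K_0d$ for a constant $K_0\ge1$. Use the weights that Lemma C.2 associates with $\check\theta$. Write
$$\mathbb EH^{(1)}=\operatorname{diag}(h_i)-W,\qquad h_i\asymp d_1,\qquad0\le W_{ij}\lesssim d_1/n,$$
where $W$ has zero diagonal, and put $y_i=S_i^{(1)}/h_i$. Then $\operatorname{Cov}(y)\preceq CI/d_1$ and $\mathbb Ey_i^4\lesssim d_1^{-2}$.

It follows that $\mathbb E\|Wy\|^2\lesssim d_1$, $n\bar y^2=O_P(1/d)$ and $\|H^{(1)}y-S^{(1)}\|=o_P(\sqrt{nd})$. By Lemma C.2, the stage-1 error of the estimator equals $y$ up to a vector of norm $o_P(\sqrt{n/d})$.

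The vector $y$ is a sum of independent centered vectors, each supported on one uniform pair and having entries $O(1/d)$. Expanding fourth moments gives $|\operatorname{Cov}(y_i^2,y_j^2)|\lesssim1/(nd^2)$ for $i\ne j$. For bounded deterministic $b_i$, therefore,
$$\sum_ib_iy_i^2=\sum_ib_i\mathbb Ey_i^2+o_P(n/d).\tag{D.3}$$
The same argument applies to the difference of the vectors $y$ for vanilla and unit weights.

**Step 1: detecting luck.** In each case we construct $\psi\in[0,1]^n$ from stage 1 such that, for some $c_1>0$,
$$P\Big(\sum_i\psi_iy_i\ge c_1n/\sqrt{d_1}\Big)\ge1-\varepsilon-o(1),\tag{D.4}$$
along a subsequence in case (a). All estimators in this step use stage 1 only. Set $\psi=0$ if they do not exist, or if $n$ is outside the subsequence.

*Case (c).* Take $K_0=1$ and $\psi_i=1(\hat\theta_i>\theta_i^*)$. The errors sum to zero, so $\sum_i\psi_iy_i=\frac12\|y\|_1+o_P(n/\sqrt d)$. Now use $\|y\|_1\ge\|y\|^3/\|y\|_4^2$, (D.3), and Markov's inequality for $\|y\|_4^4$.

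*Case (b).* Take $K_0=1$ and $\psi_i=1(\tilde\theta_i^{(1)}>\hat\theta_i)$, which is an anonymous rule. Let $y^0$ and $h_i^0$ be the unit-weight versions of $y$ and $h_i$. Then
$$\sum_i\psi_iy_i=\tfrac12\|y-y^0\|_1+\sum_i\psi_i(\hat\theta_i-\theta_i^*)+o_P(n/\sqrt d).$$
The sum on the right is $o_P(n/\sqrt d)$ by Theorem 4.1, Proposition 4.3(a) and (2.1), because $\psi^\top\xi$ has conditional variance $O(n/d)$.

Direct calculation gives $\operatorname{Cov}(y_i,y_i^0)=\operatorname{Var}(y_i^0)=1/h_i^0$. Hence
$$\mathbb E(y_i-y_i^0)^2=\frac1{h_i^0}\cdot\frac{\operatorname{Var}(e^{\theta_J^*})}{(e^{\theta_i^*}+\mathbb Ee^{\theta_J^*})^2}\gtrsim\frac1d.$$
Here $J\ne i$ is drawn with probability proportional to the variance of a comparison between $i$ and $J$. These probabilities are of order $1/n$, and the last inequality uses $\|\theta^*\|^2\gtrsim n$. The argument of case (c), applied to $y-y^0$, gives (D.4).

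*Case (a).* Let $\mu_n$ be the empirical law of $\sqrt d\,\theta_i^*$. Let $\beta_n$ be the supremum of $\int\varphi'\,d\mu_n$ over $\varphi\in C^2$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$. We first show that $\beta_n\to0$ would imply flatness.

If $\beta_n\to0$, then $\int\{\varphi(x+t)-\varphi(x)\}\,d\mu_n\to0$, uniformly over bounded $t$ and over $\varphi$ of bounded $C^2$ norm. Fix a bin width $b$. Apply this to a smooth $b$-periodic bump and average over $t\in[0,b]$. This shows that the $w$-neighborhood of $b\mathbb Z$ has limiting mass at most $4w/b$.

Now $\omega(b/\sqrt d)=\int\{s(x-b)-s(x)\}\,d\mu_n$ for a sign function $s$ that is constant on bins. Mollifying $s$ at radius $w$ gives $\limsup\omega(b/\sqrt d)\le16w/b$. Letting $w\to0$ yields flatness.

Since the scores are not flat, along a subsequence there are admissible $\varphi=\varphi_n$ with $\int\varphi'\,d\mu_n\ge\beta>0$. Let $\varsigma$ be the logistic function, and define
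$$\gamma(t)=\frac1n\sum_j\varsigma'(t-\theta_j^*),\qquad\Psi(t)=\gamma(t)\varphi(\sqrt d\,t),\qquad\psi_i=\frac{1+\Psi(\hat\theta_i)}2.$$
The same function is applied to every item, so the rule is anonymous. We have $|\Psi'|\lesssim\sqrt d$, $|\Psi''|\lesssim d$ and $1/\mathbb Ey_i^2=h_i=2d_1\gamma(\theta_i^*)(1+o(1))$.

Expand $\Psi$ at $\theta_i^*$. The term $\sum_i\{1+\Psi(\theta_i^*)\}y_i$ is $O_P(\sqrt{n/d})$, and (D.3) evaluates $\sum_i\Psi'(\theta_i^*)y_i^2$. Thus
$$2\sum_i\psi_iy_i\ge\frac{\beta n}{2K_0\sqrt d}-Cd\sum_i|y_i|^3-o_P(n/\sqrt d).$$
The cubic term has mean $O(nK_0^{-3/2}d^{-1/2})$. For large $K_0$, Markov's inequality gives (D.4).

**Step 2: freezing lucky items.** Put each item in a set $F$ independently with probability $p\psi_i$, where $p\le\min(\varepsilon,1/4)$ is a constant. Stage 2 consists of $\lceil Knd_1\rceil$ independent uniform pairs from $U=[n]\setminus F$; stop if $|U|<2$. Assumption 4.2 holds. With probability at least $1-\varepsilon-o(1)$,
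$$|F|\le2pn,\qquad\sum_{i\in F}y_i\ge(c_1-o(1))\,pn/\sqrt{d_1}.$$

Let $u=H_a^+S_a$ for the full design, and let $m$ be its average over $U$. By (D.1), with probability at least $1-\varepsilon-o(1)$,
$$\|u-m\mathbf 1\|^2\le C_\varepsilon n/d_1,\qquad\sum_{i\in U}(u_i-m)^2\le C_\varepsilon n/(Kd_1).$$
Here and below $C_\varepsilon$ does not depend on $p$ or $K$. In particular,
$$\|u-m\mathbf 1\|_1\le C_\varepsilon n(\sqrt p+K^{-1/2})/\sqrt{d_1}.$$

For $i\in F$, row $i$ of $H_a(u-m\mathbf 1)=S_a$ involves only stage 1:
$$h_i(u_i-m)=S_i^{(1)}+[W(u-m\mathbf 1)]_i-[(H^{(1)}-\mathbb EH^{(1)})(u-m\mathbf 1)]_i.$$
Divide by $h_i$ and sum over $F$. Since $\sum_iu_i=0$,
$$-nm=\sum_{i\in F}(u_i-m)\ge\frac{pn}{\sqrt{d_1}}\Big\{c_1-C_\varepsilon(\sqrt p+K^{-1/2})-o_P(1)\Big\}.$$
For small $p$ and all $K\ge1/p$, this gives $|m|\ge pc_1/(2\sqrt{d_1})$.

By (D.2), a large $K$ ensures $z\hat\sigma_i\le|m|/3$ on $U$. An item of $U$ can then be covered only if $|u_i-m|$, or its remainder in Lemma C.2, is at least $|m|/3$. The number of such items is at most $C_\varepsilon n/(Kp^2c_1^2)+o_P(n)$, which is below $\varepsilon n$ for large $K$.

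Adding the frozen items and the exceptional events, the expected proportion covered is at most $5\varepsilon+o(1)$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

### D.3 Proof of Theorem 4.7

Let $k$ be the smallest odd integer at least $\lambda$. In stage 1, each item challenges $k$ independent uniform opponents. Let $U$ be the set of items that win a majority of their own challenges. Stage 2 draws $\lfloor nd/4\rfloor$ uniform pairs inside each of $U$ and $U^c$, skipping a division with fewer than two items.

This scheduler is anonymous and has $N\le nd$ for large $n$. Symmetry and independence give $|U|/n\to1/2$ in probability. The mean of $L^{(1)}$ has connectivity at least $2k$. By the matrix Freedman inequality, with probability tending to one, $\lambda_2(L)\ge k$, the stage-1 degrees are $O(k)$, and each division has internal connectivity of order $d$.

Only stage 1 contributes to
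$$\mathbf 1_U^\top S=\sum_l(Y_l-q_l)\{1_U(i_l)-1_U(j_l)\}.$$
Here $i_l$ challenges $j_l$, $Y_l$ indicates that $i_l$ wins, and $q_l=\varsigma(\theta_{i_l}^*-\theta_{j_l}^*)$. The terms with $1_U(j_l)$ have mean zero. A challenge affects $1_U(i_l)$ only when the other $k-1$ challenges of $i_l$ split evenly. Writing $m_i$ for the average winning probability of $i$, we get
$$\mathbb E\,\mathbf 1_U^\top S\gtrsim k\sum_iP\{\mathrm{Bin}(k-1,m_i)=(k-1)/2\}.$$
By symmetry of the scores, $|m_i-\frac12|\le|\theta_i^*|/2$. At least $cn/\sqrt k$ items have $|\theta_i^*|\le k^{-1/2}$, and each contributes at least $c/\sqrt k$ to the sum. Hence $\mathbb E\,\mathbf 1_U^\top S\gtrsim n$.

The challenges issued by different items are independent. Those of item $i$ enter $\mathbf 1_U^\top S$ through three sums:
$$1_U(i)\sum_{i_l=i}(Y_l-q_l),\qquad\sum_{i_l=i}(Y_l-q_l)1_U(j_l),\qquad1_U(i)\sum_{j_l=i}(Y_l-q_l).$$
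Each has second moment $O(k)$. The Efron–Stein inequality gives $\operatorname{Var}(\mathbf 1_U^\top S)\lesssim nk=o(n^2)$. Thus $\mathbf 1_U^\top S\gtrsim n$ with probability tending to one.

Put $u=\hat\theta-\theta^*$. As in Appendix C, $S=\bar Hu$, where each comparison has weight at most 2 in $\bar H$. Only stage-1 comparisons cross between the divisions, so $\mathbf 1_U^\top S\lesssim k\|u\|_1$. Therefore $\|u\|_1\gtrsim n/k$.

By (D.1), $u$ differs from its two division averages by a vector of squared norm $O_P(n/d)=o_P(n/k^2)$. Since $\sum_iu_i=0$ and both divisions have about $n/2$ items, both averages have magnitude at least $c/k$. Consequently all but $o_P(n)$ items have $|u_i|\gtrsim1/k$. On the other hand, (D.2) gives
$$\max_i\hat\sigma_i^2\lesssim1/d+1/(nk)=o(k^{-2}).$$
The proportion of intervals that cover tends to zero. ∎
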